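\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand\eps{\varepsilon}
\newcommand\gam{\gamma}
\newcommand\xt{\tilde x}
\newcommand\xl{\underline{x}}
\newcommand\drm{\mathrm{d}}
\newcommand\e{\mathrm{e}}
\newcommand\E{\mathbb{E}}
\newcommand\V{\mathbb{V}}
\newcommand\R{\mathbb{R}}
\newcommand\mE{\mathcal{E}}
\newcommand\mO{\mathcal{O}}
\newcommand\mS{\mathcal{S}}
\newcommand\mV{\mathcal{V}}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1.}}
\allowdisplaybreaks

\begin{document}

\title{A Square-Root Law for History-Dependent Equilibria of the Mean-Variance Singular Dividend Problem}
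\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much a company can be worth when its manager applies the mean-variance criterion to discounted dividends and cannot commit. The surplus is a Brownian motion with drift $a>0$ and volatility $b$, the discount rate is $\rho$, and the risk aversion is $\gam$. Equilibrium strategies may depend on the history, including past deviations. If $\gam>2a/b^2$, immediate liquidation is the only equilibrium. For fixed $0<\gam<2a/b^2$, we find an explicit region that contains the mean and variance of every equilibrium, for every $\rho$, and we prove that equilibria fill this region as $\rho\to0$. As $\rho\to0$ and the surplus $x\to\infty$, the best equilibrium value in excess of $x$ is asymptotic to $\min\{2a^2x^2/(\gam b^4),\,a/\rho\}$. Thus, the capital needed to realize a fixed fraction of $a/\rho$ is of order $\rho^{-1/2}$, whereas de Finetti's barrier is of order $\ln(1/\rho)$.

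\medskip
\noindent\textit{MSC2020 codes}: 93E20, 91A15, 91G50, 60G44

\medskip
\noindent\textit{Keywords}: Dividend problem, mean-variance criterion, singular control, time inconsistency, folk theorem, Bellman function
\end{abstract}

\section{Introduction}\label{sec:intro}

In the dividend problem of de Finetti \cite{D1957}, a profitable company needs very little capital. Suppose its surplus is a Brownian motion with drift $a>0$ and volatility $b$, and dividends are discounted at rate $\rho$. The optimal barrier is then of order $\ln(1/\rho)$ as $\rho\to0$, and a company at that barrier is worth $a/\rho$, the present value of all its expected earnings (see Taksar \cite{T2000}). We show that this changes when the manager dislikes variance and cannot bind her successors.

Our starting point is the model of Cao, Li, Young, and Zou \cite{CLYZ}. Let $Y_t$ be the discounted dividends paid from time $t$ until ruin. The manager at time $t$ evaluates them by the mean-variance (MV) criterion $\E_t(Y_t)-\frac\gam2\V_t(Y_t)$. This criterion is time-inconsistent, so one looks for equilibria of the game among successive managers. Cao et al.\ prove a verification theorem for feedback strategies and find two equilibria: immediate liquidation when $\gam\ge2a/b^2$, and a barrier strategy when $\gam$ is small and a concavity condition holds. They leave open the intermediate values of $\gam$, uniqueness, and strong equilibria. The intermediate range is wide; in their numerical example, it is $0.1397<\gam<32$.

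A single equilibrium does not tell us what the lack of commitment costs, because another equilibrium might do better. We therefore study all equilibria, keeping the perturbations of \cite{CLYZ} but allowing strategies to depend on the history, including past deviations. Let $V^*_\rho(x)$ be the supremum of the equilibrium values at surplus $x$. Our main result, Theorem \ref{thm:main}, states that, for fixed $0<\gam<2a/b^2$,
\begin{equation}\label{eq:law}
V^*_\rho(x)-x\;\sim\;\min\Big\{\frac{2a^2x^2}{\gam b^4},\;\frac a\rho\Big\}\qquad\text{as }\rho\to0\text{ and }x\to\infty,
\end{equation}
at arbitrary relative speeds. Hence, realizing a fraction $\alpha\in(0,1)$ of $a/\rho$ takes capital asymptotic to $b^2\sqrt{\alpha\gam/(2a\rho)}$. For fixed $x$, the same theorem gives the exact limit, as $\rho\to0$, of the set of equilibrium means and variances. The quadratic growth in \eqref{eq:law} lies between two other regimes (Proposition \ref{prop:compare}). The value of any equilibrium covered by the verification theorem of \cite{CLYZ} is at most linear in $x$, uniformly in $\rho$. With commitment, the value for $\rho\to0$ is at least exponential in $x$.

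The proof has three parts. Call a strategy \emph{self-enforcing} if no manager ever strictly prefers immediate liquidation to continuing with it; every equilibrium has this property. First, Theorem \ref{thm:char} shows that only liquidation is self-enforcing when $\gam>2a/b^2$. When $\gam<2a/b^2$, either the candidate barrier of \cite{CLYZ} is an equilibrium, or \emph{every} self-enforcing strategy is a strong equilibrium; the latter holds for all small $\rho$. Second, Theorem \ref{thm:bound} confines the mean and variance of self-enforcing strategies to an explicit region that does not depend on $\rho$. Third, Proposition \ref{prop:promise} constructs self-enforcing strategies that approach every point of the region. They promise shareholders a fixed present value and write the promise down when the surplus is low.

Several ideas come from other fields. Answering every deviation with one worst continuation is the method of Abreu \cite{A1988} for repeated games. Bernheim et al.\ \cite{BRY2015} study history-dependent equilibria of a savings problem with quasi-hyperbolic discounting and find that low wealth limits self-control; \eqref{eq:law} has a similar flavor. Self-enforcement bounds a conditional variance at all times, so it resembles the bounded mean oscillation of John and Nirenberg \cite{JN1961}. Our upper bound uses a locally convex Bellman function with a ruled graph, in the manner of Slavin and Vasyunin \cite{SV2011} and Stolyarov and Zatitskiy \cite{SZ2016}. Here, the domain of that function is itself unknown, and the function must also accommodate dividends and discounting. The extremal rules for $\rho=0$ are stopping times of the type introduced by Az\'ema and Yor \cite{AY1979}.

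Time-inconsistent singular control has mostly been studied through feedback rules and extended Hamilton-Jacobi-Bellman (HJB) systems, following Bj\"ork and Murgoci \cite{BM2010}. Liang et al.\ \cite{LLY2024} treat non-exponential discounting. In that setting, Bodnariu et al.\ \cite{BLR2025} construct equilibria with exploding control rates when reflection fails. Liang et al.\ \cite{LLZ2026} give necessary and sufficient conditions for MV regular-singular problems over a finite horizon, and Cao et al.\ \cite{CLYZrate} study MV dividends with bounded rates. In Dai et al.\ \cite{DGLL2026}, a running minimum is part of the control problem, whereas here it only serves as memory. For time-inconsistent stopping, Christensen and Lindensj\"o \cite{CL2020} study Markov equilibria under the MV criterion, and Huang and Zhou \cite{HZ2020} study optimal Markov equilibria under non-exponential discounting. We know of no earlier description of the set of equilibrium payoffs for an MV singular control problem.

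Section \ref{sec:model} sets up the game, and Section \ref{sec:char} characterizes its equilibria. Section \ref{sec:ver} proves the upper bound, and Section \ref{sec:eqm} shows that it is sharp. Section \ref{sec:nume} gives numerical examples, and Section \ref{sec:con} lists what remains open.

\section{Model}\label{sec:model}

Let $B$ be a standard Brownian motion with augmented filtration $(\mathcal F_t)_{t\ge0}$. We write $\E_t$ and $\V_t$ for expectation and variance given $\mathcal F_t$. Under cumulative dividends $D$, the surplus is $X_t=x+at+bB_t-D_t$ up to the ruin time $\tau=\inf\{t\ge0:X_t\le0\}$, and it is zero afterward. The constants $a$, $b$, $\rho$, and $\gam$ are positive.

\begin{definition}\label{def:adm}
A dividend strategy $D$ is {\rm admissible} if it is adapted, right-continuous, non-decreasing, and constant after $\tau$, with $D_{0^-}=0$ and $\Delta D_t\le X_{t^-}$ for all $t$.
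\end{definition}

The manager at time $t$ has the objective
\[
J_t=\E_t(Y_t)-\frac\gam2\V_t(Y_t),\qquad Y_t=\int_{[t,\infty)}\e^{-\rho(s-t)}\,\drm D_s,
\]
and we write $Y=Y_0$. To define equilibrium, we must say what happens after a deviation. A \emph{continuation rule} is a measurable family $P=(P^{y,t})$ of admissible strategies, in which $P^{y,t}$ starts from surplus $y$ at time $t$ and is driven by the increments of $B$ after $t$.

\begin{definition}\label{def:eq}
A {\rm perturbation} at $(x,t)$ consists of a number $d\in[0,x]$ and a continuous, non-decreasing, deterministic function $\delta$ with $\delta(t+\eps)-\delta(t)=O(\eps)$. Let $J^\eps(x,t)$ be the MV value of paying $d$ at time $t$, paying according to $\delta$ until $t+\eps$ or ruin, and then starting $P$ from the current surplus.

An admissible strategy $D$ is an {\rm equilibrium} if there is a continuation rule $P$ with the following property. Along $D$ and along each $P^{y,t}$, at every finite stopping time $\sigma$, almost surely on $\{X_{\sigma^-}>0\}$, every perturbation satisfies
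\[
\liminf_{\eps\to0^+}\frac{J_\sigma-J^\eps(X_{\sigma^-},\sigma)}{\eps}\ge0 .
\]
The equilibrium is {\rm strong} if, for every perturbation, the numerator is non-negative for all small $\eps$.
\end{definition}

Put $\theta=2a/b^2$, and measure money in units of $1/\theta$ and time in units of $1/(a\theta)$. This replaces $(a,b^2,\rho,\gam,x)$ by $(1,2,\rho/(a\theta),\gam/\theta,\theta x)$ and multiplies $J$ by $\theta$. From here until Section \ref{sec:nume}, we therefore assume that
\[
a=1,\qquad b^2=2 .
\]
The threshold $2a/b^2$ for $\gam$ becomes $1$.

For any admissible strategy, integration by parts gives
\begin{equation}\label{eq:N}
N_t:=\int_{[0,t]}\e^{-\rho s}\drm D_s+\e^{-\rho t}X_t=x+\int_0^{t\wedge\tau}\e^{-\rho s}\big((1-\rho X_s)\,\drm s+\sqrt2\,\drm B_s\big).
\end{equation}
Because $0\le X_t\le x+t+\sqrt2|B_t|$, the variable $\sup_tN_t$ has all moments, and $N_t\to Y$. Also, $Y_t=X_{t^-}+\e^{\rho t}(Y-N_t)$. Define the \emph{goodwill} and the variance by
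\[
g_t=\E_t(Y_t)-X_{t^-}=\e^{\rho t}\big(\E_t(Y)-N_t\big),\qquad W_t=\V_t(Y_t)=\e^{2\rho t}\,\V_t(Y).
\]
Both processes are continuous, since the filtration is Brownian, and $J_t=X_{t^-}+g_t-\frac\gam2W_t$.

Let $T_y$ be the time at which $t+\sqrt2B_t$ first falls below $-y$. Then $\E\int_0^{T_y}\e^{-\rho t}\drm t=(1-\e^{-\nu y})/\rho$, in which $\nu=\frac12+\sqrt{1/4+\rho}$. Dividends can only hasten ruin, so \eqref{eq:N} yields
\begin{equation}\label{eq:apriori}
g_t=\E_t\int_{t\wedge\tau}^\tau\e^{-\rho(s-t)}(1-\rho X_s)\,\drm s\le\frac1\rho\min\{1,\nu X_t\}.
\end{equation}

\begin{definition}\label{def:se}
An admissible strategy is {\rm self-enforcing} if, almost surely, $J_t\ge X_{t^-}$ for all $t$; equivalently, $W_t\le\frac2\gam g_t$ for all $t$.
\end{definition}

The perturbation $d=X_{t^-}$ is worth exactly $X_{t^-}$. Hence, \emph{every equilibrium is self-enforcing}. We denote by $\mE_\rho(x)$ the set of pairs $(g_0,W_0)$ of equilibria that start from $x$, and by $V_\rho^*(x)$ the supremum of their values $J_0$.

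\begin{remark}\label{rem:def}
The perturbations are those of {\rm\cite[Definition 2.2]{CLYZ}}. An equilibrium in that paper is the special case in which $D$ and all $P^{y,t}$ come from one feedback rule. The term ``strong'' is used as in Huang and Zhou {\rm\cite{HZ2021}}, and it refers to this class of perturbations.

Definition \ref{def:eq} assumes that later managers know that a perturbation was chosen. Our uniqueness result and our upper bounds do not use this assumption. They rely only on self-enforcement, so they hold for any notion of equilibrium under which a manager may liquidate. \qed
\end{remark}

\section{Characterization theorem}\label{sec:char}

In this section, we determine when self-enforcement is also sufficient for equilibrium. For $j=1,2$, let $\psi_j$ and $\varphi_j$ solve $f''+f'=j\rho f$ on $\R$, with $\psi_j(0)=\varphi_j'(0)=0$ and $\psi_j'(0)=\varphi_j(0)=1$. Both $\psi_j'$ and $\varphi_j$ are positive combinations of two exponentials. Under the barrier strategy with barrier $\beta$, the first two moments of $Y$ for $x\in[0,\beta]$ are
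\[
G(x;\beta)=\frac{\psi_1(x)}{\psi_1'(\beta)},\qquad H(x;\beta)=2G(\beta;\beta)\frac{\psi_2(x)}{\psi_2'(\beta)}.
\]
Its value $V=G-\frac\gam2(H-G^2)$ satisfies $V'(\beta;\beta)=1$ and
\begin{equation}\label{eq:Vode}
V''+V'-2\rho V+\rho G-\gam(G')^2=0\quad\text{on }[0,\beta].
\end{equation}
Above $\beta$, both $G$ and $V$ have slope one. The function $\beta\mapsto V''(\beta^-;\beta)$ tends to $\gam-1$ as $\beta\to0$ and has a positive limit as $\beta\to\infty$; see \cite[proof of Theorem 4.2]{CLYZ} for these facts. For $\gam<1$, let $\xt$ be its smallest positive zero, and put $F(\beta)=V'(0;\beta)-1$.

\begin{theorem}\label{thm:char}
Let $\rho>0$.
\begin{enumerate}
\item If $\gam>1$, then immediate liquidation is the only self-enforcing strategy. It is the only equilibrium, and it is strong.
\item If $\gam<1$ and $F(\xt)\ge0$, then the barrier strategy with barrier $\xt$ is an equilibrium.
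\item If $\gam<1$ and $F(\xt)<0$, or if $\gam=1$, then every self-enforcing strategy is a strong equilibrium.
\end{enumerate}
Moreover, $F(\xt)<0$ whenever $\gam(1-\gam)\ge2\e\rho$.
\end{theorem}

The idea behind the third statement is as follows. No manager can be held below the liquidation value $x$. A continuation worth exactly $x$ does not by itself deter her from waiting, because she earns the drift in the meantime. It does deter her if its \emph{mean} is sensitive enough to the surplus, since waiting then creates variance.

\begin{proof}
\step{1} We expand the value of a perturbation.

Let $P$ be a time-homogeneous continuation rule with mean $G(y)$ and value $V(y)$. Suppose that $G$ is Lipschitz with one-sided derivatives, and that $V\in\mathcal C^2$ with $V''$ bounded. Take $t=0$ and $\delta(0)=0$, and let $y=x-d>0$. Ruin before time $\eps$ has probability $o(\eps^n)$ for every $n$. With $X_\eps=y+\eps+\sqrt2B_\eps-\delta(\eps)$, the law of total variance gives
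\[
J^\eps=d+\delta(\eps)+\E\big[\e^{-2\rho\eps}V(X_\eps)+(\e^{-\rho\eps}-\e^{-2\rho\eps})G(X_\eps)\big]-\frac\gam2\e^{-2\rho\eps}\,\V\big(G(X_\eps)\big)+o(\eps).
\]
Therefore,
\begin{equation}\label{eq:expand}
J^\eps=d+V(y)-\big(V'(y)-1\big)\delta(\eps)+\eps\big[V''+V'-2\rho V+\rho G-\gam v\big](y)+o(\eps),
\end{equation}
in which $v(y)=\V\big(G'(y^+)B_1^+-G'(y^-)B_1^-\big)$. We have $v=(G')^2$ where $G$ is differentiable. At every point, $\E(B_1^\pm)=(2\pi)^{-1/2}$ gives
\begin{equation}\label{eq:kink}
v(y)\ge\Big(\frac12-\frac1\pi\Big)\big(G'(y^+)^2+G'(y^-)^2\big).
\end{equation}

Call such a $P$ a \emph{reset rule} if all its strategies are self-enforcing and, with $g(y)=G(y)-y$,
\begin{equation}\label{eq:reset}
V(y)=y\quad\text{and}\quad\gam v(y)>1-\rho y+\rho g(y)\qquad\text{for all }y>0 .
\end{equation}
For a reset rule, \eqref{eq:expand} gives $J^\eps<x$ for small $\eps$ when $d<x$, while $J^\eps=x$ when $d=x$. Thus, if a reset rule exists, every self-enforcing strategy is a strong equilibrium. For $\gam\ge1$, immediate liquidation is a reset rule.

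\step{2} We prove uniqueness for $\gam>1$.

Fix a self-enforcing strategy, and choose $\eta\in(0,1)$ with $\nu\eta/\rho<2(1-\eta-1/\gam)$. Suppose that, almost surely, $g_t>0$ implies $X_t\ge x_1$ for all $t$. This is true for $x_1=0$, and we show that it then holds for $x_1+\eta$. By right continuity, it suffices to consider a fixed time. After conditioning and shifting time, we must rule out that $g_0>0$ with $D_0=0$ and $x\in[x_1,x_1+\eta)$.

Let $\sigma=\inf\{t:g_t=0\}$. On $\{\sigma<\infty\}$, we have $g_\sigma=W_\sigma=0$, so $Y=N_\sigma$. The process $R_t=x+t+\sqrt2B_t$ satisfies $R_t\ge X_t\ge x_1$ before $\sigma$. Hence, $\sigma\le T_\eta$, and \eqref{eq:N} gives $g_0\le\nu\eta/\rho$.

Next, put $x_2=x_1+1$ and $f(r)=((x_2-r)^+)^2$. Then $f''+f'\ge0$ on $[x_1,\infty)$, so $f(R_{t\wedge\sigma})$ is a bounded submartingale. Also, $f$ is non-increasing, and $N\le R$ up to time $\sigma$. Thus,
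\[
\E(x_2-N_{t\wedge\sigma})^2\ge\E f(R_{t\wedge\sigma})\ge(x_2-x)^2 .
\]
Letting $t\to\infty$ gives $W_0+(x_2-x-g_0)^2\ge(x_2-x)^2$. Since $W_0\le2g_0/\gam$ and $g_0>0$, we get $g_0\ge2(1-\eta-1/\gam)$, which contradicts the choice of $\eta$.

By induction, $g\equiv0$ and $W\equiv0$. Then $N$ is constant, and \eqref{eq:N} forces $\tau=0$. This proves the first statement. From now on, $\gam<1$.

\step{3} We show that if $\beta\le\xt$ and $F(\beta)\ge0$, then $V'(\cdot\,;\beta)>1$ on $(0,\beta)$; and that $V''(0;\beta)>0$ if, in addition, $F(\beta)=0$.

By \eqref{eq:Vode}, the function $f=V'-1$ solves
\[
f''+f'-2\rho f=G'\omega,\qquad\omega:=2\gam G''+\frac{2\rho}{G'}-\rho,\qquad f(\beta)=0,\quad f'(\beta)\le0.
\]
The function $G'$ is positive and strictly convex. On the initial interval where $G''<0$, the function $\omega$ is strictly increasing. On the rest of $[0,\beta]$, we have $G'\le G'(\beta)=1$, so $\omega>0$. Hence, there is $x_0\in[0,\beta]$ with $\omega<0$ on $[0,x_0)$ and $\omega>0$ on $(x_0,\beta]$. Since $\psi_2<0$ on $(-\infty,0)$,
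\[
f(x)=f'(\beta)\psi_2(x-\beta)-\int_x^\beta\psi_2(x-y)G'(y)\omega(y)\,\drm y>0\qquad\text{for }x\in[x_0,\beta).
\]
On $[0,x_0]$, the function $f$ is non-negative at both ends and cannot have a non-positive interior minimum. So $f>0$ on $(0,\beta)$. If $f(0)=0$, then $x_0>0$, and $f'(0)=0$ would imply $f''(0)<0$. Therefore, $f'(0)>0$.

Now suppose $F(\xt)\ge0$, and take the barrier strategy at $\xt$ as the continuation rule. Then $V\in\mathcal C^2$, $V'\ge1$, and the bracket in \eqref{eq:expand} equals $-\rho(y-\xt)^+$. Hence, $J^\eps\le V(x)+o(\eps)$, which proves the second statement.

Still assuming $F(\xt)\ge0$, we show that $\gam(1-\gam)<2\e\rho$. Let $r_j=\sqrt{1/4+j\rho}-1/2$, so that $r_1<r_2\le2r_1$ and $\psi_j(x)=\e^{r_jx}\int_0^x\e^{-(2r_j+1)y}\drm y$. It follows that $\psi_2/\psi_1\le\e^{r_1x}$ and $\xt\le V(\xt)\le G(\xt)\le1/r_1$. Because $H\ge G^2$,
\[
0<V'(0)=\frac{G(\xt)}{\psi_1(\xt)}-\frac\gam2\frac{H(\xt)}{\psi_2(\xt)}\quad\text{implies}\quad\gam G(\xt)<\frac{2\psi_2(\xt)}{\psi_1(\xt)}\le2\e.
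\]
Finally, \eqref{eq:Vode} at $\xt$ gives $1-\gam=2\rho V(\xt)-\rho G(\xt)\le\rho G(\xt)$. This proves the last assertion of the theorem.

\step{4} Assuming $F(\xt)<0$, we construct a reset rule for small surplus.

Since $F(\beta)=(1-\gam)\beta+O(\beta^2)$ near $0$, the function $F$ has a largest zero $\beta_0$ in $(0,\xt)$, and $F<0$ on $(\beta_0,\xt]$. By Step 3 and \eqref{eq:Vode},
\begin{equation}\label{eq:tight}
V(x;\beta_0)>x\ \text{ on }(0,\beta_0],\qquad c_0:=V''(0;\beta_0)=\gam G'(0;\beta_0)^2-1>0 .
\end{equation}
We will let the barrier fall with the running minimum of the surplus. For functions $A_1(\beta)$ and $A_2(\beta)$ to be chosen, put
\[
\hat G(x,\beta)=A_1\varphi_1(x-\beta)+\psi_1(x-\beta),\qquad\hat H(x,\beta)=A_2\varphi_2(x-\beta)+2A_1\psi_2(x-\beta),
\]
and $U=\hat G-\frac\gam2(\hat H-\hat G^2)-x$. Then $\hat G_x=1$ and $\hat H_x=2\hat G$ at $x=\beta$. Choose $A_1(\beta_0)$ and $A_2(\beta_0)$ so that $\hat G=G$ and $\hat H=H$ at $\beta=\beta_0$.

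By \eqref{eq:tight} and the implicit function theorem, $U_x$ has a unique zero $\xl$ near $0$, which is analytic in $(\beta,A_1,A_2)$. We impose the normal reflection conditions (compare Peskir \cite{P1998})
\begin{equation}\label{eq:normal}
\partial_\beta\hat G=\partial_\beta\hat H=0\quad\text{at }x=\xl .
\end{equation}
Since $\varphi_1,\varphi_2>0$, these equations can be solved for $A_1'$ and $A_2'$. The resulting analytic system has a solution near $\beta_0$, and $\xl=\xl(\beta)$ is then analytic with $\xl(\beta_0)=0$. Both partial derivatives of $U$ vanish at $(\xl(\beta),\beta)$, so $U(\xl(\beta),\beta)=0$. For $\beta$ near $\beta_0$, it follows from \eqref{eq:tight} that $U(\cdot,\beta)\ge0$ on $[\xl(\beta),\beta]$, by convexity near $0$ and by continuity elsewhere.

We claim that $\xl(\beta)>0$ for $\beta$ slightly above $\beta_0$. By \eqref{eq:normal}, $\hat G(0,\beta)$ and $\hat H(0,\beta)$ are $O\big(\int_{\beta_0}^\beta|\xl|\big)$. Apart from these values at $0$, the pairs $(\hat G,\hat H)$ and $(G,H)$ solve the same linear boundary-value problem on $[0,\beta]$. Consequently,
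\[
F(\beta)=U_x(0,\beta)+O\Big(\int_{\beta_0}^\beta|\xl|\Big)=-\big(c_0+o(1)\big)\xl(\beta)+O\Big(\int_{\beta_0}^\beta|\xl|\Big).
\]
As $F(\beta)<0$, the analytic function $\xl$ is not identically zero. The integral is therefore $o(|\xl(\beta)|)$, and the claim follows. By analyticity, $\xl'>0$ on some interval $(\beta_0,\beta_1]$. We take $\beta_1$ so close to $\beta_0$ that $y_1:=\xl(\beta_1)<\beta_0$.

For $y\in[0,y_1]$, let $P^y$ reflect the surplus at the barrier $\beta(t)=\xl^{-1}(\min_{s\le t}X_s)$. The minimum moves only when $X\le y_1$, and dividends are paid only when $X\ge\beta_0$. So the process is constructed pathwise, by alternating between these two regimes. Let $\Pi_t=\int_0^t\e^{-\rho s}\drm D_s$. By It\^o's formula and \eqref{eq:normal}, the processes
\[
\Pi_t+\e^{-\rho t}\hat G(X_t,\beta(t))\quad\text{and}\quad\Pi_t^2+2\Pi_t\e^{-\rho t}\hat G(X_t,\beta(t))+\e^{-2\rho t}\hat H(X_t,\beta(t))
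\]
are martingales, and $\hat G=\hat H=0$ at ruin. Thus, $\hat G$ and $\hat H$ are the conditional moments of $Y_t$, and $J_t-X_t=U(X_t,\beta(t))\ge0$. So $P^y$ is self-enforcing and has value $y$.

By \eqref{eq:normal}, the mean of $P^y$ has derivative $\hat G_x(y,\xl^{-1}(y))$ in $y$. As $y\to0$, this tends to $G'(0;\beta_0)>\gam^{-1/2}$. After decreasing $y_1$, we find that \eqref{eq:reset} holds on $(0,y_1)$ and that the goodwill $g(y)$ of $P^y$ is strictly increasing on $[0,y_1]$.

\step{5} We extend the rule to all surplus levels.

Extend $g$ to $[y_1,\infty)$ as a continuous, piecewise linear function that oscillates between $0$ and $g(y_1)$ with slopes $\pm n$. For $y>y_1$, let $y'\in[0,y_1]$ solve $g(y')=g(y)$. Define $P^y$ by paying $y-y'$ at once and then following $P^{y'}$. This strategy is self-enforcing, with value $y$ and goodwill $g(y)\le1/\rho$. For large $n$, \eqref{eq:kink} gives $\gam v>2$ on $[y_1,\infty)$. Hence, \eqref{eq:reset} holds everywhere, and the third statement follows from Step 1.
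\end{proof}

\begin{remark}
The first statement adds uniqueness to {\rm\cite[Theorem 4.1]{CLYZ}} when $\gam>1$. The second replaces the smallness and concavity conditions of {\rm\cite[Theorem 4.2]{CLYZ}} by one inequality at $x=0$. That inequality is also necessary, since $F(\xt)<0$ gives $V(x;\xt)<x$ near $0$. The third statement is a folk theorem. For fixed $\gam<1$, it applies to all small $\rho$. \qed
\end{remark}

\section{Verification theorem}\label{sec:ver}

In this section, $0<\gam<1$, and we bound the goodwill and variance of all self-enforcing strategies.

The following heuristic explains the order of the bound. At goodwill $g$, self-enforcement limits the standard deviation to order $\sqrt{g/\gam}$. The John--Nirenberg inequality suggests that losing all the goodwill then has probability at most $\exp(-\text{const}\cdot\sqrt{\gam g})$. But ruin has probability at least $\e^{-x}$, so $g$ should be at most of order $x^2/\gam$.

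We now define the exact bound. Let $h_0$ be the positive root of $\frac\gam2h^2=\e^{-h}-1+h$. It exists and is unique because $(\e^{-h}-1+h)/h^2=\int_0^1(1-s)\e^{-sh}\drm s$ decreases from $\frac12$ to $0$. For $h>0$, put
\[
\mu=\min\Big\{h,\sqrt{\tfrac2\gam(\e^{-h}-1+h)}\Big\},\qquad q=\mu^2+\frac2\gam(h-\mu),\qquad\chi=\e^h-1,\qquad\lambda=\frac1{1-\e^{-h}}.
\]
For $h>h_0$, we have $0<\mu'<\mu/h<1$ and $\lambda\mu=1/(\gam\mu')$. Define
\begin{equation}\label{eq:m}
m=\int_{h_0}^{h\vee h_0}\frac{1-\mu'}{\lambda\mu-1}=\int_{h_0}^{h\vee h_0}\gam\mu'\,\frac{1-\mu'}{1-\gam\mu'},\qquad z=m+h .
\end{equation}
The map $h\mapsto z$ is an increasing bijection of $(0,\infty)$. We regard all these quantities as functions of $z$, and a dot denotes $\drm/\drm z$. As $h$ runs over $[h_0,\infty)$, the value $m$ runs over $[0,\infty)$, and we define increasing functions $\Gamma$ and $\phi$ by
\[
\Gamma(m)=h-\mu,\qquad\phi(m)=z .
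\]
Since $m\sim\gam\mu\sim\sqrt{2\gam h}$ as $h\to\infty$,
\begin{equation}\label{eq:Gamma}
\Gamma(0)=0,\qquad\Gamma'=\lambda\mu-1\ge\frac1\gam-1,\qquad\Gamma(x)\sim\phi(x)\sim\frac{x^2}{2\gam}\quad\text{as }x\to\infty .
\end{equation}
Finally, for $m(z)\le x\le z$, put
\begin{equation}\label{eq:luw}
p=\frac{\e^{z-x}-1}{\chi},\qquad\ell=p\mu,\qquad u=z-x-\ell,\qquad w=pq-\ell^2 .
\end{equation}
To interpret these formulas, take $\rho=0$ and liquidate when $X_t$ reaches $z\wedge\phi(\min_{s\le t}X_s)$. Then $\ell$ is the expected shortfall from the target $z$, while $u$ is the goodwill and $w$ is the variance. The curve $\phi$ makes the manager indifferent to liquidation whenever the target is being lowered.

\begin{lemma}\label{lem:Phi}
The functions $\ell$ and $w$ are $\mathcal C^{2,1}$ in $(x,z)$, and
\begin{equation}\label{eq:derivs}
\begin{gathered}
\ell_{xx}+\ell_x=0,\qquad w_{xx}+w_x=-2\ell_x^2,\\
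u_z=1-\ell_z=(1-p)\Big(1-\frac\mu\chi\Big),\qquad w_z=(1-p)\frac q\chi+2\ell u_z .
\end{gathered}
\end{equation}
The relation $\Phi(x,u(x,z))=w(x,z)$ defines a continuous function on $\mO=\{(x,g):x\ge0,\ 0\le g\le\Gamma(x)\}$. It satisfies $0\le\Phi\le2g/\gam$ and $\Phi(x,\Gamma(x))=2\Gamma(x)/\gam$. In the interior of $\mO$, its gradient is locally Lipschitz,
\begin{equation}\label{eq:first}
\Phi_x\le0,\qquad0\le\Phi_g\le2+2\phi(x),\qquad(x+g)\Phi_g\ge2\Phi,
\end{equation}
and, almost everywhere,
\begin{equation}\label{eq:second}
\Phi_{xx}+2\zeta\Phi_{xg}+\zeta^2\Phi_{gg}+\Phi_x-\Phi_g+2(1+\zeta)^2\ge0\qquad\text{for all }\zeta\in\R .
\end{equation}
\end{lemma}

\begin{proof}
For $z>h_0$, we have $\dot h=1-\dot m$ and $\dot h-\dot\mu=(\lambda\mu-1)\dot m$. The definition of $\mu$ gives $\lambda(2\mu^2-q)=\frac2\gam(\lambda\mu-1)$. Hence,
\begin{equation}\label{eq:dots}
\dot\mu=1-\lambda\dot m\mu,\qquad\dot q=2\mu-\lambda\dot mq,\qquad\dot\chi=1+\chi-\lambda\dot m\chi .
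\end{equation}
These identities also hold for $z<h_0$, where $m=0$, $\mu=z$, and $q=z^2$.

The first line of \eqref{eq:derivs} follows from $p_{xx}+p_x=0$. For fixed $z$, both $\ell_z$ and $(pq)_z$ are affine in $\e^{-x}$, and thus in $p$. At $x=z$, where $p=0$, they equal $\mu/\chi$ and $q/\chi$. At $x=m$, where $p=1$ and $p_x=-\lambda$, they equal $1$ and $2\mu$ by \eqref{eq:dots}. This gives the second line of \eqref{eq:derivs}, whose right sides are continuous across $z=h_0$.

For $x>0$, the map $z\mapsto u(x,z)$ therefore increases strictly from $0$ to $\Gamma(x)$ on $[x,\phi(x)]$. So $\Phi$ is well defined and continuous for $x>0$, and it has the stated boundary value. Put $k=q/(\chi-\mu)$. From \eqref{eq:derivs} and $p_x=-p-1/\chi$, we obtain
\begin{equation}\label{eq:grad}
\Phi_g=\frac{w_z}{u_z}=k+2\ell,\qquad\Phi_x=w_x-\Phi_gu_x=-p\,(k\chi-2\mu).
\end{equation}
These functions are locally Lipschitz in the interior of $\mO$, where $u_z>0$.

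Because $\gam<1$, we have $q\ge\mu^2+2(h-\mu)$. Also, $1+2/\chi=\coth(h/2)\ge2/h$. Thus,
\[
\frac{\chi-\mu}\chi\,(k\chi-2\mu)=q-2\mu+\frac{2\mu^2}\chi\ge\frac2h\mu^2-4\mu+2h=\frac2h(h-\mu)^2\ge0 .
\]
So $\Phi_x\le0$. It follows that $\Phi(x,g)\le\Phi(\Gamma^{-1}(g),g)=2g/\gam$, which also gives continuity at the origin.

By \eqref{eq:dots}, $(\chi-\mu)\dot k=2\mu-k\chi\le0$. For $z\le h_0$, we have $k=h^2/(\e^h-1-h)<2$. Hence, $k<2$ everywhere. This gives the bound on $\Phi_g$, and it shows that
\begin{equation}\label{eq:kdot}
2+\dot k=\frac{(2-k)\chi}{\chi-\mu}>0 .
\end{equation}

Next, $f=z\mu-q$ vanishes for $z\le h_0$ and solves $\dot f=z-\mu-\lambda\dot mf$. So $f\ge0$, and
\[
(x+g)\Phi_g-2\Phi=(z-\ell)(k+2\ell)-2(pq-\ell^2)=k(z-\ell)+2pf\ge0 .
\]

To prove \eqref{eq:second}, write $\Phi+(x+g)^2=\Psi(\xi,G)$, with $\xi=\e^{-x}$ and $G=x+g$. By \eqref{eq:grad}, $\nabla\Psi=(k\e^z,\,2z+k)$ depends only on $z$. Off the curve $z=h_0$, the Hessian of $\Psi$ thus has rank at most one. Its diagonal entry $\Psi_{GG}=(2+\dot k)/u_z$ is positive by \eqref{eq:kdot}, so the Hessian is positive semidefinite. The left side of \eqref{eq:second} is its quadratic form at the vector $(-\xi,1+\zeta)$.
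\end{proof}

Define the compact set
\[
\mS(x)=\Big\{(g,W):\ 0\le g\le\Gamma(x),\ \ \Phi(x,g)\le W\le\frac2\gam g\Big\},
\]
which increases with $x$. The largest MV value on this set is
\begin{equation}\label{eq:mV}
\mV(x)=x+\max_{x\le z\le\phi(x)}\Big\{u(x,z)-\frac\gam2w(x,z)\Big\},\qquad x>0.
\end{equation}

\begin{theorem}\label{thm:bound}
Let $0<\gam<1$ and $\rho>0$. Every self-enforcing strategy satisfies, almost surely for all $t$, the inclusion $(g_t,W_t)\in\mS(X_t)$ and the capital requirement
\begin{equation}\label{eq:capital}
X_t\ge s_t-2\ln(1+s_t/2),\qquad s_t:=\sqrt{2\gam g_t}.
\end{equation}
In particular, $\mE_\rho(x)\subset\mS(x)$ and $V^*_\rho(x)\le\mV(x)\le x+\Gamma(x)$ for all $x>0$.
\end{theorem}

The function $\Phi$ is defined only on $\mO$, and we do not know in advance that $(X,g)$ stays there. We therefore start from the larger domain that belongs to a smaller risk aversion $c$, and we shrink it by increasing $c$ to $\gam$. A subscript $c$ means that $\gam$ is replaced by $c$ in the definitions above.

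\begin{proof}
Fix a self-enforcing strategy. Let $\mathcal I$ be the set of $c\in(0,\gam]$ such that, almost surely, $g_t\le\Gamma_c(X_t)$ for all $t$.

\step{1} We show that $W_t\ge\Phi_c(X_t,g_t)$ for all $t$ if $c\in\mathcal I$.

By conditioning and right continuity, it suffices to treat $t=0$, and we may assume $g_0>0$. By martingale representation, $\drm\E_t(Y)=\sqrt2\e^{-\rho t}(1+\zeta_t)\drm B_t$ for some predictable $\zeta$. Before ruin, \eqref{eq:N} gives
\[
\drm g_t=\big(\rho(X_t+g_t)-1\big)\drm t+\sqrt2\,\zeta_t\,\drm B_t,\qquad\text{and}\qquad W_0\ge2\,\E\int_0^\tau\e^{-2\rho t}(1+\zeta_t)^2\drm t .
\]
For large $n$, let $\sigma_n=n\wedge\inf\{t:g_t\le1/n\text{ or }X_t\ge n\}$, and fix $\eps\in(0,1)$. Up to time $\sigma_n$, the process $(X+\eps,g)$ and the segments along which it jumps lie in a compact subset of the interior of $\mO_c$.

Apply It\^o's formula to $\e^{-2\rho t}\Phi_c(X_t+\eps,g_t)$, with $\Phi_c$ mollified. Mollification preserves $\Phi_x\le0$ and \eqref{eq:second}, since these are linear inequalities with constant coefficients. The first of them makes all dividend terms non-negative. By the second, the drift is at least
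\[
\e^{-2\rho t}\Big(-2(1+\zeta_t)^2+\rho\big[(X_t+g_t)\Phi_g-2\Phi\big]\Big).
\]
The bracket converges uniformly as the mollification is removed, and its limit is at least $-C_n\eps$ by \eqref{eq:first}. Taking expectations and then letting $\eps\to0$, we obtain
\[
\Phi_c(X_0,g_0)\le W_0+\E\big[\e^{-2\rho\sigma_n}\Phi_c(X_{\sigma_n},g_{\sigma_n})\big]\le W_0+\frac2c\,\E\big[\e^{-2\rho\sigma_n}g_{\sigma_n}\big].
\]
The last term tends to zero, because $g\le1/\rho$ and the time at which $X$ reaches $n$ tends to infinity.

\step{2} We show that $\gam\in\mathcal I$.

By \eqref{eq:apriori} and \eqref{eq:Gamma}, the set $\mathcal I$ contains all small $c$. The derivative $\Gamma_c'(x)$ is jointly continuous and positive on $(0,1)\times[0,\infty)$, and hence so is $\Gamma_c(x)/x$. In particular, $\mathcal I$ has a largest element $c$. Suppose that $c<\gam$.

Put $x_1=\gam/((1-\gam)\rho)$. When $X_t\ge x_1$, we have $g_t\le1/\rho\le\Gamma_{c'}(X_t)$ for every $c'\le\gam$. When $X_t\le x_1$, Step 1 and \eqref{eq:first} give, with $C=2+2\phi_c(x_1)$,
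\[
\frac2\gam\Gamma_c(X_t)\ge\frac2\gam g_t\ge W_t\ge\Phi_c(X_t,g_t)\ge\frac2c\Gamma_c(X_t)-C\big(\Gamma_c(X_t)-g_t\big).
\]
Thus, $g_t\le(1-\eta)\Gamma_c(X_t)$, in which $\eta=\frac2C(\frac1c-\frac1\gam)>0$. For $c'$ slightly above $c$, we have $(1-\eta)\Gamma_c\le\Gamma_{c'}$ on $[0,x_1]$. Then $c'\in\mathcal I$, a contradiction. Steps 1 and 2 together give $(g_t,W_t)\in\mS(X_t)\subset\mS(X_{t^-})$.

\step{3} We prove \eqref{eq:capital}.

Let $s=\sqrt{2\gam\Gamma}$. Since $\lambda\le1+1/h$, we have $\Gamma'=\lambda\mu-1\le\mu$. Also, $\frac\gam2\mu^2\le h=\Gamma+\mu$, so $\mu\le(2+s)/\gam$. Hence, $ss'\le2+s$, which integrates to $s(x)-2\ln(1+s(x)/2)\le x$. The left side increases with $s$, and $s_t\le s(X_t)$.
\end{proof}

\section{Equilibrium dividend strategies}\label{sec:eqm}

In this section, we construct equilibria that asymptotically attain the bounds of Theorem \ref{thm:bound}. Fix $\gam<c<1$ and $\eta\in(0,1)$. Until the end of the proof of Proposition \ref{prop:promise}, all functions from Section \ref{sec:ver} are formed with $c$ in place of $\gam$. Put
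\[
\bar z=\frac{1-\eta}\rho,\qquad\beta=m(\bar z)+\rho^{-1/4}.
\]
Note that $\beta=O(\rho^{-1/2})$. A \emph{state} is a pair $(x,z)$ with $0<z\le\bar z$ and $m(z)\le x\le z\wedge\beta$.

The \emph{promise strategy} from the state $(x,z)$ reflects $X$ at the constant barrier $\beta$. Let $D^0$ denote these dividends, and let $\Pi_t=\int_0^t\e^{-\rho s}\drm D^0_s$. The strategy also keeps an account $Z$ of the amount still promised to shareholders:
\[
\Pi_t+\e^{-\rho t}Z_t=z\wedge\min_{s\le t}\big\{\Pi_s+\e^{-\rho s}\big(\phi(X_s)\wedge\bar z\big)\big\}.
\]
Equivalently,
\begin{equation}\label{eq:Z}
\drm Z_t=\rho Z_t\,\drm t-\drm D_t^0-\drm L_t,\qquad Z_0=z,
\end{equation}
in which the write-down $L$ is continuous and non-decreasing, and it grows only when $X=m(Z)$ or $Z=\bar z$. At the first time $\tau$ with $X\in\{0,Z\}$, the company pays out its surplus and closes. Up to that time, $(X,Z)$ is a continuous strong Markov process in the set of states, with $Z\ge z\wedge h_0$ for small $\rho$.

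Without write-downs or ruin, shareholders receive exactly the present value $z$. Aiming at a fixed target is familiar from MV problems with commitment (see Zhou and Li \cite{ZL2000}). The write-downs are what keep later managers from liquidating.

\begin{proposition}\label{prop:promise}
Let $g(x,z)$ and $W(x,z)$ be the initial goodwill and variance of the promise strategy. There is a constant $C$, depending only on $c$ and $\eta$, such that, for all small $\rho$ and all states,
\begin{equation}\label{eq:approx}
|g(x,z)-u(x,z)|+|W(x,z)-w(x,z)|\le C\rho^{1/20}\,u(x,z).
\end{equation}
For all small $\rho$, every promise strategy is a strong equilibrium, also when it is preceded by a lump-sum payment.
\end{proposition}

\begin{proof}
In this proof, $X_\tau$ is the surplus before the final payment, and $C$ may change from line to line. The process $Q=Z-X\ge0$ satisfies
\begin{equation}\label{eq:Q}
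\drm Q_t=(\rho Z_t-1)\,\drm t-\sqrt2\,\drm B_t-\drm L_t,\qquad\rho Z_t-1\le-\eta .
\end{equation}
Hence, $\E\tau\le C/\rho$ from every state.

\step{1} We bound the errors by one additive functional.

By \eqref{eq:Z}, $z-Y=\int_0^\tau\e^{-\rho t}\drm L_t+\e^{-\rho\tau}Q_\tau$. At time $\tau$, either $X=Z$, or $X=0$ and $Z\le h_0$. In both cases, $Q=\ell(X,Z)$ and $w(X,Z)=0$. Apply It\^o's formula to $\e^{-\rho t}\ell(X_t,Z_t)$ and $\e^{-2\rho t}w(X_t,Z_t)$, and use \eqref{eq:derivs}. With $M=\sqrt2\int_0^\tau\e^{-\rho t}\ell_x\drm B_t$, this gives
\begin{equation}\label{eq:ident}
z-Y=\ell(x,z)+M+A,\qquad\E M^2=w(x,z)+\E A',
\end{equation}
in which
\begin{align*}
A&=\int_0^\tau\e^{-\rho t}\big[\rho(Z_t\ell_z-\ell)\,\drm t-(\ell_x+\ell_z)\,\drm D^0_t+u_z\,\drm L_t\big],\\
A'&=\int_0^\tau\e^{-2\rho t}\big[\rho(Z_tw_z-2w)\,\drm t-(w_x+w_z)\,\drm D^0_t-w_z\,\drm L_t\big].
\end{align*}
By \eqref{eq:derivs}, $u_z=w_z=0$ when $X=m(Z)$. So only the part $\bar L$ of $L$ that accrues on $\{Z=\bar z\}$ contributes.

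Let $\pi=\exp(-(x-m(z))/2)\le1$. Then $p\le\pi^2$ and $h/\chi\le\e^{-h/2}\le\pi$. Also, $\mu\le h\wedge C\sqrt h$ and $q\le Ch$. From \eqref{eq:luw} and \eqref{eq:derivs}, we get
\[
\ell+w\le Cz\pi,\qquad0\le\ell_z\le2\pi,\qquad0\le w_z\le C\sqrt{1+z}\,\pi,\qquad|\ell_x|+|w_x|\le C(1+z)\pi .
\]
At $x=\beta$, we have $\pi\le\exp(-\rho^{-1/4}/2)$, so $(1+z)\pi\le\rho^2$ for small $\rho$. Write $\pi_t=\pi(X_t,Z_t)$. Since $\e^{-\rho t}Z_t\le z$,
\begin{equation}\label{eq:K}
|A|\le CK_\tau,\qquad|A'|\le C\sqrt{1+z}\,K_\tau,\qquad K_t:=\int_0^t\e^{-\rho s}\big[\rho Z_s\pi_s\,\drm s+\rho^2\drm D_s^0+\drm\bar L_s\big].
\end{equation}

\step{2} With $\kappa(x,z)=\E K_\tau$ and $\Sigma=g(x,z)+u(x,z)$, we show that
\begin{equation}\label{eq:kappa}
\sqrt{1+z}\,\kappa(x,z)\le C\rho^{1/10}\,\Sigma .
\end{equation}

First, we estimate the lifetime. Let $T=\E\int_0^\tau\e^{-\rho t}\drm t$. By \eqref{eq:apriori}, $g\ge(1-\rho\beta)T\ge T/2$. By the Markov property, $\E\tau-T=\E\int_0^\tau\rho\e^{-\rho t}(\tau-t)\drm t\le CT$. Thus, $\E\tau\le C\Sigma$.

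Second, we estimate the dividends. When one is paid, $\beta\le Z_t\le z+t-D_t^0$, so $D^0_\tau\le(z-\beta)^++\tau$. By convexity, $p\le(z-x)/h$, and so $u\ge(z-x)(1-\mu/h)$. For small $\rho$, it follows that
\begin{equation}\label{eq:ulow}
u\ge(z-x)/2\ \text{ if }z\ge\beta,\qquad u\ge z/4\ \text{ if }z\ge\rho^{-3/5}.
\end{equation}
Therefore, $\E D^0_\tau\le C\min\{\Sigma,1/\rho\}$.

Third, we estimate the time spent near the curve $X=m(Z)$. By \eqref{eq:m}, $0\le\dot m\le\min\{1,Cz^{-1/2}\}$. Hence, $\rho Z\dot m(Z)\le1/4$ for small $\rho$. Up to a martingale term,
\[
\drm\pi_t=\pi_t\Big[\Big(\frac14-\frac{1-\rho Z_t\dot m}2\Big)\drm t+\frac{1-\dot m}2\,\drm D_t^0-\frac{\dot m}2\,\drm L_t\Big]\le-\frac{\pi_t}8\,\drm t+\rho^2\drm D^0_t .
\]
Thus, $\E\int_0^\tau\pi_t\drm t\le C$. This expectation is also at most $\E\tau\le C\Sigma$.

Fourth, we estimate $\bar L$. Put $s_1=\bar z/2$ and $s_2=\bar z-\beta$, and define $f$ by
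\[
f(0)=0,\qquad f'(s)=\min\Big\{1,\frac{(\e^{\eta(s-s_1)}-1)^+}{\e^{\eta(s_2-s_1)}-1}\Big\}.
\]
For small $\rho$, we have $f''-\eta f'\le\rho^2$ almost everywhere. Also, $f'(Q)=1$ when $Z=\bar z$. It\^o's formula and \eqref{eq:Q} give $\E\bar L_\tau\le f(z-x)+\rho^2\E\tau$. If $z\le\bar z/2$, then $f(z-x)=0$. In general, $z-x\le h(\bar z)=s_2+\rho^{-1/4}$, so $f(z-x)\le1/\eta+\rho^{-1/4}$.

Combining the four estimates, we obtain
\[
\kappa\le C\rho z\min\{1,\Sigma\}+C\rho^2\Sigma+C\rho^{-1/4}\mathbf 1_{\{z>\bar z/2\}} .
\]
If $z\le\rho^{-3/5}$, then $\rho z\sqrt{1+z}\le C\rho^{1/10}$ and the indicator vanishes. If $z\ge\rho^{-3/5}$, then $\Sigma\ge z/4$ by \eqref{eq:ulow}, and $\sqrt{1+z}\le C\rho^{-1/2}$, so $\sqrt{1+z}\,\kappa\le C\rho^{1/4}\Sigma$. Thus, \eqref{eq:kappa} holds in both cases.

\step{3} We prove \eqref{eq:approx}.

Since $Y\le z$, we have $\Sigma\le2z$. So \eqref{eq:kappa} gives $\kappa\le C\sqrt{1+z}$ at every state. By the Markov property,
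\[
\E K_\tau^2=2\,\E\int_0^\tau\e^{-\rho t}\kappa(X_t,Z_t)\,\drm K_t\le C\sqrt{1+z}\,\kappa(x,z)\le C\rho^{1/10}\Sigma .
\]
By \eqref{eq:ident}--\eqref{eq:kappa}, $|g-u|=|\E A|\le C\rho^{1/10}\Sigma$. Hence, $\Sigma\le3u$ for small $\rho$. It follows that $\E A^2$ and $|\E M^2-w|$ are at most $C\rho^{1/10}u$. Lemma \ref{lem:Phi} gives $w\le2u/c$, and $W=\V(M+A)$, so
\[
|W-\E M^2|\le2\sqrt{\E M^2\,\E A^2}+\E A^2\le C\rho^{1/20}u .
\]
This proves \eqref{eq:approx}.

Because $w\le2u/c$ and $c>\gam$, we get $W\le2g/\gam$ at every state when $\rho$ is small. By the Markov property, the promise strategy is self-enforcing. An initial lump sum changes neither $g$ nor $W$. Theorem \ref{thm:char} completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix $0<\gam<1$.
\begin{enumerate}
\item For every $x>0$, the set $\mE_\rho(x)$ converges to $\mS(x)$ in the Hausdorff metric as $\rho\to0$. In particular, with $\mV$ given by \eqref{eq:mV},
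\[
\lim_{\rho\to0}V_\rho^*(x)=\sup_{\rho>0}V^*_\rho(x)=\mV(x).
\]
\item As $\rho\to0$ and $x\to\infty$, at arbitrary relative speeds,
\[
V^*_\rho(x)-x\sim\min\Big\{\frac{x^2}{2\gam},\frac1\rho\Big\}.
\]
\item For every $\alpha\in(0,1)$, we have $\inf\{x:V_\rho^*(x)-x\ge\alpha/\rho\}\sim\sqrt{2\alpha\gam/\rho}$ as $\rho\to0$.
\end{enumerate}
These statements remain true if only strong equilibria are counted.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:bound}, $\mE_\rho(x)$ lies in the compact set $\mS(x)$. For the first statement, it thus suffices to approximate each $(g,W)\in\mS(x)$ with $g>0$. As $y$ decreases from $x$ to $\Gamma^{-1}(g)$, the value $\Phi(y,g)$ moves continuously from $\Phi(x,g)$ to $2g/\gam$. Hence, $(g,W)=(u,w)(y,z)$ for some $y\in(0,x]$ and $z\in[y,\phi(y)]$. Pay $x-y$ at once, and follow the promise strategy with parameter $c$ from $(y,z\wedge\phi_c(y))$. For small $\rho$, this is a strong equilibrium. As $\rho\to0$, its goodwill and variance tend to $(u_c,w_c)(y,z\wedge\phi_c(y))$, and this pair tends to $(g,W)$ as $c\downarrow\gam$.

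For the second statement, Theorem \ref{thm:bound} and \eqref{eq:apriori} give $V_\rho^*(x)-x\le\min\{\Gamma(x),1/\rho\}$. With \eqref{eq:Gamma}, this is the upper bound. For the lower bound, fix $c$ and $\eta$. Pay the surplus down to $y=x\wedge\beta$, and start the promise strategy with
\[
z=\bar z\wedge\phi_c(x-\sqrt x)\sim\min\Big\{\frac{1-\eta}\rho,\frac{x^2}{2c}\Big\}.
\]
Then $y=o(z)$ and $y-m_c(z)\ge\min\{\sqrt x,\rho^{-1/4}\}\to\infty$. So $(y,z)$ is a state, and $p\to0$ there. Hence, $u_c\sim z$ and $w_c\le pq=o(z)$. By \eqref{eq:approx}, this equilibrium has $J_0-x\sim z$. Now let $c\downarrow\gam$ and $\eta\downarrow0$.

The third statement follows from the second and from $V^*_\rho(x)-x\le\Gamma(x)$.
\end{proof}

In the original units, the second statement is \eqref{eq:law}. We next compare it with the feedback equilibria of \cite{CLYZ} and with commitment.

An equilibrium covered by \cite[Theorem 3.1]{CLYZ} has the following properties. Its value $V(x,t)$ is $\mathcal C^{2,1}$, its mean $G(x,t)$ is $\mathcal C^1$ in $x$, and both vanish at $x=0$. Moreover, $V_x\ge1$ everywhere, $G_x=1$ where $V_x=1$, and
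\begin{equation}\label{eq:HJB}
V_t+V_{xx}+V_x-\gam G_x^2=2\rho V-\rho G\qquad\text{where }V_x>1 .
\end{equation}

\begin{proposition}\label{prop:compare}
Let $0<\gam<1$. For every $\rho>0$, a feedback equilibrium with these properties satisfies $V(x,t)\le4\e(x+2)/\gam$. In contrast, the supremum of $J_0$ over all admissible strategies from $x$ has lower limit at least $(\e^x-1)/(2\gam)$ as $\rho\to0$.
\end{proposition}

\begin{proof}
Since $x\le V\le G\le x+1/\rho$, the left side of \eqref{eq:HJB} is at least $-1$ where $V_x>1$. We claim that this also holds at a point $(x,t)$ with $x,t>0$ and $V_x=1$. There, $V_{xx}=0$ and $G_x=1$. Let $[y,x]$ be the largest interval ending at $x$ on which $V_x(\cdot,t)=1$. The function $V(x,\cdot)-V(y,\cdot)$ is minimal at $t$, so $V_t(x,t)=V_t(y,t)$. If $y=0$, the left side of \eqref{eq:HJB} at $(x,t)$ is $1-\gam$. If $y>0$, it equals its value at $(y,t)$, which is a limit of points where $V_x>1$. This proves the claim.

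Because $\gam G_x^2\ge2G_x-1/\gam$, we obtain $V_t+V_{xx}+V_x\ge2G_x-2/\gam$. For $r\in(0,1)$, let $I(t)=\int_0^\infty\e^{-ry}V(y,t)\drm y$. Integrate the inequality by parts against $\e^{-ry}$, using a cutoff at infinity. Since $V_x(0,t)\ge0$ and $G\ge V$, we get
\[
I'\ge r(1-r)I-\frac2{\gam r}
\]
in the sense of distributions. As $I$ is bounded, this forces $I\le2/(\gam r^2(1-r))$. Monotonicity in $x$ gives $V(x,t)\le r\e^{rx}I(t)$, and we take $r=1/(x+2)$.

For the second assertion, pay nothing until the surplus reaches $z=\e^x/\gam$, and then liquidate. This happens before ruin with probability $p_0\ge1-\e^{-x}$. As $\rho\to0$, the value tends to $p_0z\big(1-\frac\gam2(1-p_0)z\big)\ge p_0z/2\ge(\e^x-1)/(2\gam)$.
\end{proof}

\begin{remark}
Fix $\gam<1$, and give the company the capital $x=\sqrt{2\gam/\rho}$. By Theorem \ref{thm:main}, a strong equilibrium attains the value $(1-o(1))/\rho$ as $\rho\to0$. By Proposition \ref{prop:compare}, every equilibrium covered by {\rm\cite[Theorem 3.1]{CLYZ}}, stationary or not, has value $O(\rho^{-1/2})$. So that class of equilibria captures at most a vanishing fraction of the value available without commitment. \qed
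\end{remark}

\section{Numerical examples}\label{sec:nume}

We return to the original units and use the parameters of \cite[Section 5]{CLYZ}: $a=1$, $b=0.25$, and $\rho=0.2$. Then $\theta=32$. The sufficient condition in Theorem \ref{thm:char} reads $\gam(1-\gam/\theta)\ge2\e\rho/a$, and it holds for $1.2\le\gam\le30.8$. On this range, the equilibria are exactly the self-enforcing strategies. For $\gam=40$, the smooth-fit equation in \cite{CLYZ} has two positive roots. By Theorem \ref{thm:char}, neither root gives an equilibrium.

The capital requirement \eqref{eq:capital} reads $\theta X_t\ge s_t-2\ln(1+s_t/2)$, with $s_t=\sqrt{2\gam g_t}$. At $x=0.1$, it forces $s_0<6$, because $6-2\ln4>3.2$. Thus, $g_0<18/\gam$ for every discount rate. For $\gam=10$, no equilibrium has expected discounted dividends above $1.9$. A risk-neutral manager with $\rho=0.2$ obtains about $4.6$.

Finally, keep $\gam=10$ and lower the discount rate to $\rho=0.002$. De Finetti's barrier rises only from $0.31$ to about $0.6$, and the risk-neutral value there is $a/\rho=500$. By \eqref{eq:capital}, an equilibrium with goodwill $250$ needs a surplus of at least $1.98$. The asymptotic formula $b^2\sqrt{\alpha\gam/(2a\rho)}$ with $\alpha=1/2$ gives $2.21$.

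\section{Conclusions}\label{sec:con}

We studied the history-dependent equilibria of the MV singular dividend problem. Above the threshold $\gam=2a/b^2$, the company must liquidate at once. Below it, the option of every future manager to liquidate caps the goodwill by a function of the surplus that grows quadratically and does not depend on the discount rate. The cap is sharp as $\rho\to0$, and it leads to a square-root law for the required capital.

Several questions remain. We obtained $V^*_\rho$ explicitly only in the limit, and we do not know whether the supremum is attained for fixed $\rho$. When the barrier strategy at $\xt$ is an equilibrium, our bounds apply, but we have not described all equilibria. We also have not addressed whether equilibria in feedback form exist for intermediate $\gam$. Finally, the proofs use the continuity of the goodwill, so a surplus process with jumps may have a different capital law.

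\end{document}
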